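# Rank-one matrix estimation: the price of not knowing when to stop gradient descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a rank-one spike in Gaussian Wigner noise below the spectral threshold, together with an initial vector that has a small overlap $\alpha$ with the spike. The exact solution of Bodin and Macris shows that gradient descent on the sphere first amplifies this overlap and then loses it, at a time that depends on the signal-to-noise ratio $\lambda$. We determine how much of the transient gain can be kept when $\lambda$ is not given. For algorithms making $k$ adaptive matrix-vector products in dimension $n$, the answer is governed by $\epsilon=\lim(n\alpha^4+\sqrt{k/n})$. As $\epsilon\to0$, the fraction of the optimal overlap that can be guaranteed in expectation is asymptotic to $\sqrt{2\pi/\log(1/\epsilon)}$. It is attained by averaging the trajectory over logarithmic time. The best stopping rule guarantees only $3.88\ldots/\log(1/\epsilon)$ in expectation, and order $\epsilon^{3/8}$ with probability $2/3$. The proof also shows that detecting a spike just below the threshold takes order $n(1-\lambda)^2$ products.

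## 1 Introduction

An exactly solvable learning curve tells us when an algorithm should be stopped. However, the curve depends on parameters of the model, and the quantity it tracks is hidden from the algorithm. We study how far this obstructs early stopping in rank-one matrix estimation.

Let $u\in\mathbb R^n$ be a hidden unit vector and consider the data matrix
$$X=r\,uu^T+W,\qquad r=\sqrt\lambda ,$$
where $W$ is symmetric with independent entries $W_{ij}\sim\mathcal N(0,(1+\delta_{ij})/n)$, $i\le j$. We are given a unit vector $x_0$, independent of $W$, with $\langle x_0,u\rangle=\alpha>0$. Gradient descent on the sphere for the quadratic cost has the trajectory
$$x_t=e^{tX}x_0/\|e^{tX}x_0\|. \tag{1}$$
In the notation of Bodin and Macris [1], $X=\sqrt\lambda\,Y/n$ and $t=\tau/\sqrt\lambda$. They compute the limit $\bar q$ of $\langle x_t,u\rangle$ for fixed $\alpha$, observe a transient maximum, and propose their formula as a guide for early stopping. For $\lambda<1$ the overlap tends to zero at long times, so the entire gain is transient.

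In [1] the ratio $\lambda$ is known. Here the noise level is known, the amplitude $r\in[0,1)$ is not, and $\alpha$ tends to zero.

**Contribution:** The overlap formula of [1] remains accurate, in relative terms, as long as $\alpha\gg n^{-1/2}$. We prove that its use for stopping breaks down much earlier, at $\alpha\asymp n^{-1/4}$. Above this scale a single product with $X$ determines $\lambda$. Below it, $o(n)$ adaptive products reveal nothing about $\lambda$. In that regime the achievable amplification curves, as functions of $r$, form exactly the unit ball of the Hardy space $H^2$. We deduce the price of adaptation with its sharp constant, both for general algorithms and for stopping rules. Stopping is worse than averaging by an unbounded factor.

**Related Work:** The solution of [1] has been extended to Langevin dynamics [2] and, for $\lambda>1$, to random initialization [3]. A transient spectral transition in a regression model is studied in [4]. Optimal first-order methods are identified in [5, 6] for known parameters and a fixed number of iterations.

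The closest lower bound is due to Simchowitz, El Alaoui and Recht [7], whose query model and conditioning argument we use. They treat $\lambda>1$, where order $\log n$ products are needed. For $\lambda<1$, tests based on the whole spectrum have nontrivial power, and their optimality is studied in [8, 9, 10]. We are not aware of an earlier determination of the number of products that such tests require. The scale $n^{-1/4}$ is known as the crossover field for free energy fluctuations of the spherical spin glass at high temperature [11].

Logarithmic prices of adaptation go back to Lepski [12] and also occur in stochastic convex optimization [13]. Lower bounds for stopping rules in inverse problems are given in [14].

**Organization of the paper:** Section 2 states the theorems. Sections 3 and 4 analyze the posterior distribution, Section 5 bounds the information gathered by an algorithm, and Section 6 solves the resulting minimax problem. The appendices contain random matrix estimates, an estimator of the distance to the threshold, and asymptotic calculations.

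Throughout, $h=1-r$, and $c,C$ are positive absolute constants. The limit $n\to\infty$ is taken with $r$ fixed unless stated otherwise. The pair $(u,x_0)$ is uniform among pairs of unit vectors with inner product $\alpha$, and $\mathbb P_r$ denotes the joint law. Lower bounds for this average imply lower bounds for the worst pair. Our algorithms are rotation equivariant, so they perform equally well for every pair.

## 2 Sharp limits and their interpretation

A *method* knows $n$, $\alpha$ and $x_0$, draws a random seed, and computes $k\le n$ products $Xv_1,\dots,Xv_k$. Each $v_i$ is an arbitrary measurable function of what has been seen. The *transcript* consists of $x_0$, the seed and the products. From it the method computes a vector $\hat x$ with $\|\hat x\|\le1$. This includes gradient descent with any step sizes, momentum or restarts, as well as message passing.

A *stopping rule* instead computes a time $\hat t\in[0,\infty)$ from the transcript. Its output is $\hat x=x_{\hat t}$, which is supplied at no cost.

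We always assume
$$n^{-1/2}\ll\alpha\ll1,\qquad k\to\infty,\qquad n\alpha^4\to\gamma\in[0,\infty],\qquad k/n\to\beta\in[0,1],$$
and we set $\epsilon=\gamma+\sqrt\beta$.

### 2.1 Main results

Let $d_n(r)$ be the total variation distance between the laws of the transcript under $\mathbb P_r$ and $\mathbb P_0$.

**Theorem 1 (What the products reveal).**

(i) For every method and every $r\in[0,1)$,
$$\limsup_n d_n(r)\le C\Big(\sqrt{\frac\gamma h}+\frac{\sqrt\beta}{h}\Big).$$
In particular, since $d_n\le1$, we have $\limsup_n d_n(r)\le C\sqrt{\epsilon/h}$.

(ii) If $\epsilon>0$, there is a method that uses at most $3k/4$ products and computes $\hat h\in(0,\epsilon]$ such that, for all $r\in[0,1)$ and $A>0$,
$$\limsup_n\ \mathbb P_r\Big(\Big|\log\frac{\hat h}{\min(h,\epsilon)}\Big|>A\Big)\le Ce^{-cA}.$$

We show in Section 4 that the best expected overlap, for an estimator that knows both $r$ and all of $X$, is $(1+o(1))\alpha/\sqrt{1-r^2}$. We therefore define the *efficiency* of an output by
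$$\eta_r=\sqrt{1-r^2}\,\langle\hat x,u\rangle/\alpha .$$
Let $\mathcal B=\{r\mapsto\sum_{j\ge0}c_jr^j:\ c_j\in\mathbb R,\ \sum c_j^2\le1\}$ be the unit ball of the real Hardy space.

**Theorem 2 (Achievable curves).** For every method there are a subsequence and a function $g\in\mathcal B$ such that, along the subsequence and for all $r\in[0,1)$,
$$\limsup_n\big|\mathbb E_r\eta_r-\sqrt{1-r^2}\,g(r)\big|\le C\sqrt{\epsilon/h}. \tag{2}$$
If $\epsilon=0$, the subsequential pointwise limits of $r\mapsto\mathbb E_r\langle\hat x,u\rangle/\alpha$, over all methods, are exactly the elements of $\mathcal B$.

The best guarantee that does not depend on $r$ is
$$\mathcal E=\sup_{\text{methods}}\ \inf_{0\le r<1}\ \liminf_n\ \mathbb E_r\eta_r .$$
Define $\mathcal E_{\rm stop}$ in the same way for stopping rules. Let $\mathcal E_{2/3}$ be the supremum of all $e$ for which some stopping rule satisfies $\liminf_n\mathbb P_r(\eta_r\ge e)\ge2/3$ for every $r\in[0,1)$.

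**Theorem 3 (Price of adaptation).**

(i) Let $K=2(2\pi)^{1/4}\Gamma(3/4)=3.88\ldots$ As $\epsilon\to0$,
$$\mathcal E=(1+o(1))\sqrt{\frac{2\pi}{\log(1/\epsilon)}},\qquad \mathcal E_{\rm stop}=(1+o(1))\frac{K}{\log(1/\epsilon)} .$$
Both vanish when $\epsilon=0$. The first value is attained by normalizing $\int_{t_0}^{t_1}x_t\,dt/t$, for a window $[t_0,t_1]$ computed from the transcript.

(ii) For every $\epsilon$, we have $c\min(\epsilon,1)^{3/8}\le\mathcal E_{2/3}\le C\min(\epsilon,1)^{3/8}$.

(iii) $\mathcal E=1$ if and only if $\gamma=\infty$.

### 2.2 Discussion

If $r$ is known, stopping at time $h^{-2}$ has efficiency at least $c$, by Lemma 10(a) below. Theorem 3(ii) shows that an efficiency of at least $c$ is also possible without knowing $r$, provided the whole matrix is read. So for $\alpha\ll n^{-1/4}$ the data do contain enough information to stop well, but extracting it takes order $n$ products. Running the dynamics itself takes a number of steps independent of $n$.

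When $\epsilon=0$, Theorem 2 is rigid. By the equality case of Cauchy–Schwarz, a method that is optimal at one value $r_0$ has limiting efficiency exactly $\sqrt{(1-r^2)(1-r_0^2)}/(1-rr_0)$ at every other $r$.

Theorem 1 with $\gamma=0$ also applies to detection without a warm start, since the estimator in (ii) then does not use $x_0$. For fixed $\lambda<1$ close enough to $1$, distinguishing $X$ from pure noise with both error probabilities below $1/10$ requires $cn(1-\lambda)^2$ products. Conversely, $Cn(1-\lambda)^2$ products suffice.

## 3 Posterior equations

We treat two posteriors together. In the first, $P$ is the projector onto $V=x_0^\perp$. In the second there is no warm start, which corresponds to $V=\mathbb R^n$, $P=I$ and $\alpha=0$. In both cases $Pu$ lies on the sphere of radius $\sqrt{1-\alpha^2}$ in $V$, with posterior density proportional to
$$e^{\Phi(u)},\qquad \Phi(u)=\tfrac{nr}2\langle u,Xu\rangle .$$
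Write $\mathbb E_*$ for posterior expectation and $\nabla_S$ for the gradient on this sphere. Set
$$B=(1+r^2)I-rX,\qquad \mathcal G=\{\|X\|\le2+h^2/2\}.$$
On $\mathcal G$ we have $B\succeq h^2/2$. By Lemma 9(a) in Appendix A, the complement of $\mathcal G$ has exponentially small probability.

The following identity is an exact form of the TAP equation of the spherical model.

**Proposition 4.** For every smooth function $\phi$ on the sphere,
$$\mathbb E_*\big[\phi\,P(B+\zeta)u\big]=\frac1n\mathbb E_*\nabla_S\phi,\qquad \zeta=\frac{r\langle Pu,Wu\rangle+\alpha^2-(n+1-\dim V)/n}{1-\alpha^2}. \tag{3}$$

*Proof.* Integration by parts on the sphere gives $\int\nabla_Sf=\frac{\dim V-1}{1-\alpha^2}\int f\,Pu$. Apply this to $f=\phi e^\Phi$, and use
$$\nabla_S\Phi=nr\Big(PXu-\frac{\langle Pu,Xu\rangle}{1-\alpha^2}Pu\Big),\qquad \langle Pu,Xu\rangle=r(1-\alpha^2)+\langle Pu,Wu\rangle .$$
Dividing by $n$ gives (3). ∎

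Given $(u,x_0)$, the variable $\zeta$ is Gaussian with mean $O(\alpha^2+1/n)$ and variance $O(1/n)$.

## 4 Concentration results

Let $\mu_{\rm sc}$ be the semicircle law on $[-2,2]$. Its orthonormal polynomials are $U_j(2\cos\theta)=\sin((j+1)\theta)/\sin\theta$, with generating function
$$f_r(x)=\sum_{j\ge0}r^jU_j(x)=\frac1{1+r^2-rx}.$$
Let $\varphi_t(x)$ be $e^{tx}$ normalized in $L^2(\mu_{\rm sc})$, and put
$$\rho_t(r)=\sqrt{1-r^2}\int\varphi_tf_r\,d\mu_{\rm sc}\in(0,1]. \tag{4}$$
In terms of the solution of [1], $\rho_t(r)=\sqrt{1-r^2}\lim_{\alpha\to0}\bar q(rt)/\alpha$.

Let $e_0=x_0,e_1,\dots,e_{n-1}$ be the Lanczos vectors, obtained by Gram–Schmidt from $x_0,Xx_0,X^2x_0,\dots$ They exist almost surely, and $j$ products determine $e_0,\dots,e_j$. Set $\kappa_r=\sum_jr^je_j$, so that $\|\kappa_r\|^2\le1/(1-r^2)$.

### 4.1 Posterior with a warm start

**Proposition 5.** Let $m$ and $\Sigma$ be the mean and covariance of $u$ given $(X,x_0)$. Under $\mathbb P_r$, in every $L^p$ with $p<\infty$,
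$$\|B\kappa_r-x_0\|\to0,\qquad \|m/\alpha-\kappa_r\|\to0,\qquad \|\Sigma\|=O(n^{-1}+\alpha^4). \tag{5}$$
If $\hat x$, with $\|\hat x\|\le1$, is any function of $X$, $x_0$ and the seed, then
$$\eta_r-\sqrt{1-r^2}\sum_j\langle\hat x,e_j\rangle r^j\to0\quad\text{in }L^2. \tag{6}$$
If $\hat x=x_{\hat t}$ for a random time $\hat t$ depending on the same data, then
$$\eta_r-\rho_{\hat t}(r)\to0\quad\text{in }L^2. \tag{7}$$

*Proof.* By Lemma 9(b), the spectral measure of $X$ at $x_0$ converges in moments to $\mu_{\rm sc}$, in probability. Thus the vectors $U_j(X)x_0$ are asymptotically orthonormal, and $e_j=U_j(X)x_0+o_{\mathbb P}(1)$ for each $j$. The recurrence for $U_j$ gives
$$(1+r^2-rx)\sum_{j\le D}r^jU_j(x)=1-r^{D+1}U_{D+1}(x)+r^{D+2}U_D(x).$$
Letting $n\to\infty$ and then $D\to\infty$ proves the first limit of (5) in probability. It holds in $L^p$ because all moments of $\|X\|$ are bounded.

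Put $\omega^2=\mathbb E_*\zeta^2$. By Jensen's inequality, $\omega=O(\alpha^2+n^{-1/2})=o(\alpha)$ in $L^p$. Equation (3) with $\phi=1$ gives $\|PBm\|\le\omega$. Since $m/\alpha-\kappa_r\in V$, on $\mathcal G$ we obtain
$$\tfrac{h^2}2\|m/\alpha-\kappa_r\|\le\|PB(m/\alpha-\kappa_r)\|\le\omega/\alpha+\|B\kappa_r-x_0\|.$$
Next let $y\in V$ be a top unit eigenvector of $\Sigma$. Take $\phi=\langle y,u-m\rangle$ in (3), and take the inner product with $y$. On $\mathcal G$, Cauchy–Schwarz gives
$$\tfrac{h^2}2\|\Sigma\|\le\tfrac1n+\omega\|\Sigma\|^{1/2},\qquad\text{hence}\qquad \|\Sigma\|\le\frac4{nh^2}+\frac{4\omega^2}{h^4}.$$
Off $\mathcal G$ we use $\|\Sigma\|\le1$ and $\|m/\alpha\|\le\sqrt n$. This proves (5). It also proves (6), because
$$\mathbb E_r\langle\hat x,u/\alpha-\kappa_r\rangle^2\le\alpha^{-2}\mathbb E_r\|\Sigma\|+\mathbb E_r\|m/\alpha-\kappa_r\|^2\to0 .$$

For (7), note that $\kappa_r=f_r(X)x_0+o_{\mathbb P}(1)$ by (5). Convergence of the spectral measure then gives $\sqrt{1-r^2}\langle x_t,\kappa_r\rangle\to\rho_t(r)$ in probability, uniformly for $t$ in any bounded interval $[0,t_*]$.

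To treat $t\ge t_*$, observe that $\Lambda(t)=\log\langle x_0,e^{tX}x_0\rangle$ is convex. Hence $\log\langle x_t,x_0\rangle=\Lambda(t)-\Lambda(2t)/2$ is nonincreasing. On $\mathcal G$, for all $t\ge t_*$,
$$0\le\langle x_t,f_r(X)x_0\rangle\le2h^{-2}\langle x_{t_*},x_0\rangle=2h^{-2}\rho_{t_*}(0)+o_{\mathbb P}(1).$$
Both $\rho_{t_*}(0)$ and $\sup_{t\ge t_*}\rho_t(r)$ tend to zero as $t_*\to\infty$, by Lemma 10(a). So the convergence is uniform over all $t\ge0$. The quantities involved are bounded by $1$, and (7) follows from (6). ∎

By (6), every estimator satisfies $\limsup\mathbb E_r\eta_r\le1$, with equality for $\kappa_r/\|\kappa_r\|$. This justifies the normalization of $\eta_r$.

### 4.2 Posterior without a warm start

Let $\mathbb Q_r$ be the law under which $x_0$ is uniform and independent of $(u,W)$. The law of $(X,x_0)$ is the same under $\mathbb Q_0$ and $\mathbb P_0$.

**Lemma 6.** Under $\mathbb Q_r$, let $y$ be a unit vector that is a function of $X$, $x_0$ and the seed. Then for $p\in\{2,4\}$ and $n\ge n_0(r)$,
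$$\mathbb E\langle u,y\rangle^{2p}\le C(nh^2)^{-p}.$$

*Proof.* Use coordinates $u_l,y_l$ in an eigenbasis of $X$. The posterior is invariant under sign changes of these coordinates. By the inequalities of Khintchine and Jensen,
$$\mathbb E_*\langle u,y\rangle^{2p}\le C\,\mathbb E_*\Big(\sum_ly_l^2u_l^2\Big)^p\le C\max_l\mathbb E_*u_l^{2p}.$$
Take the $l$-th component of (3) with $\phi=u_l^{2q-1}$. On $\mathcal G$ this yields
$$\frac{h^2}4\mathbb E_*u_l^{2q}\le\frac{2q-1}n\mathbb E_*u_l^{2q-2}+\mathbb E_*\big[|\zeta|\,\mathbf 1_{|\zeta|>h^2/4}\big].$$
The last term does not depend on $l$ and has exponentially small expectation. Induction on $q=1,\dots,p$ concludes the proof. ∎

## 5 Information gathered by a method

We prove Theorem 1(i) in two steps. We first replace $x_0$ by an independent vector, and then remove the spike. We may assume $\gamma<\infty$.

### 5.1 The initial condition

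**Proposition 7.** Under $\mathbb P_r$, the mutual information between $X$ and $x_0$ satisfies
$$\limsup_nI(X;x_0)\le\frac{\gamma r^2}{2(1-r^2)}.$$

*Proof.* Given $X$, the density of $x_0$ on the unit sphere is proportional to $\mathcal Z(x_0)$, the average of $e^{\Phi(u)}$ over unit vectors $u$ with $\langle u,x_0\rangle=\alpha$. The logarithmic Sobolev inequality on the sphere [16] bounds relative entropy by Fisher information divided by $2(n-2)$. Hence
$$I(X;x_0)\le\frac{\mathbb E_r\|\nabla\log\mathcal Z(x_0)\|^2}{2(n-2)} .$$
For $y\perp x_0$, rotate both $x_0$ and $u$ with the generator $yx_0^T-x_0y^T$. Differentiating gives
$$\langle y,\nabla\log\mathcal Z\rangle=nr\,\mathbb E_*\big[\alpha\langle y,Xu\rangle-\langle y,u\rangle\langle x_0,Xu\rangle\big],$$
that is,
$$\nabla\log\mathcal Z=nP\big[\alpha\,rXm-\langle x_0,rXm\rangle m-r\Sigma Xx_0\big].$$
By (5) we have $m=\alpha(\kappa_r+o(1))$ and $rX\kappa_r=(1+r^2)\kappa_r-x_0+o(1)$ in every $L^p$. In particular $\langle x_0,rX\kappa_r\rangle=r^2+o(1)$. Also $n\|\Sigma\|=O(1)$. Therefore, in $L^2$,
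$$\nabla\log\mathcal Z=n\alpha^2\big(P\kappa_r+o(1)\big)+O(1).$$
The claim follows from $\|P\kappa_r\|^2\le r^2/(1-r^2)$. ∎

By Pinsker's inequality, the transcript laws under $\mathbb P_r$ and $\mathbb Q_r$ are within $\frac12\sqrt{\gamma/h}+o(1)$ of each other. It remains to compare $\mathbb Q_r$ with $\mathbb Q_0$.

### 5.2 Overlap of a new query

As in [7], we may assume that the queries are orthonormal. Let $\mathcal F_i$ be generated by the transcript after $i$ products, and let $\Pi_i$ project onto the orthogonal complement of $v_1,\dots,v_i$. Put
$$a_i=\langle u,v_i\rangle,\qquad s_i=a_1^2+\dots+a_i^2,$$
with $a_i=s_i=0$ for $i\le0$. By symmetry of $X$, the only new part of the $i$-th answer is
$$\Pi_{i-1}Xv_i=ra_i\Pi_{i-1}u+\xi_i. \tag{8}$$
Given $u$ and $\mathcal F_{i-1}$, the vector $\xi_i$ is centered Gaussian with covariance $(\Pi_{i-1}+v_iv_i^T)/n$. Indeed, rotation invariance and induction show that the block $\Pi_{i-1}W\Pi_{i-1}$ conditionally keeps its original Gaussian law.

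Lemma 6 allows a squared overlap of order $1/(nh^2)$. The key estimate is that a *new* query has a squared overlap smaller by a factor $h$. Otherwise, order $1/h$ further Lanczos steps would produce a vector violating Lemma 6.

**Lemma 8.** Under $\mathbb Q_r$, for $n\ge n_0(r)$, for any adaptive choice of queries and any $1\le i\le hn/2+1$,
$$\mathbb E\big[a_i^4\,\mathbf 1_{s_{i-2}\le h}\big]\le C(nh)^{-2}.$$

*Proof.* Let $J=\lfloor1/(16h)\rfloor$. Replace the queries following $v_i$ by
$$v_{j+1}=\Pi_jXv_j/\nu_j,\qquad \nu_j=\|\Pi_jXv_j\|,\qquad i\le j<i+J.$$
By (8),
$$\nu_ja_{j+1}=r(1-s_j)a_j+b_j,\qquad b_j=\langle u,\Pi_j\xi_j\rangle . \tag{9}$$
Given $u$ and the past, $b_j$ is centered Gaussian with variance at most $1/n$. Let $\Xi$ be the largest absolute partial sum of $b_i,\dots,b_{i+J-1}$. The inequalities of Doob and Burkholder give $\mathbb E\,\Xi^4\le C(J/n)^2$.

Let $\mathcal A$ be the event that
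$$\sum_{j=i-1}^{i+J}a_j^2\le\frac{h^2}{16}\qquad\text{and}\qquad\big|\|\Pi_j\xi_j\|-1\big|\le\frac{3h}4\quad\text{for }i\le j<i+J.$$
The variable $n\|\Pi_j\xi_j\|^2$ is chi-squared with $n-j\ge(1-h/2-o(1))n$ degrees of freedom. Together with Lemma 6 for $p=4$, this gives $\mathbb Q_r(\mathcal A^c)=O(n^{-4})$, with a constant depending only on $r$. Since $|a_i|\le1$, we can discard $\mathcal A^c$.

On $\mathcal A\cap\{s_{i-2}\le h\}$ we have $s_j\le2h$ and $|\nu_j-1|\le h$. Put $\Delta=\max_{i\le j\le i+J}|a_j-a_i|$. Equation (9) yields
$$|a_{j+1}-a_j-b_j|\le4h(|a_i|+\Delta).$$
Summing gives $\Delta\le\Xi+(|a_i|+\Delta)/4$, so $\Delta\le\frac43\Xi+\frac13|a_i|$.

The unit vector $y=(J+1)^{-1/2}\sum_{j=i}^{i+J}v_j$ satisfies $|\langle u,y\rangle|\ge\sqrt{J+1}\,(|a_i|-\Delta)$. Consequently
$$|a_i|\le6\sqrt h\,|\langle u,y\rangle|+2\,\Xi .$$
Take fourth moments and apply Lemma 6 to $y$. ∎

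### 5.3 Removing the spike

*Proof of Theorem 1(i).* The bound is trivial if $\beta\ge h/2$, so assume $k\le hn/2$. Put $\chi_i=\mathbf 1_{s_{i-1}\le h}$. Define a law $\widetilde{\mathbb Q}$ by running the method as under $\mathbb Q_r$, but with (8) replaced by
$$Z_i+\xi_i,\qquad Z_i=\chi_i\,ra_i\Pi_{i-1}u.$$
Couple $\widetilde{\mathbb Q}$ and $\mathbb Q_r$ using the same Gaussian variables. On $\{\chi_i=1\}$ the two histories agree through step $i$.

If $s_k>h$, then $\sum_{i\le k}\chi_ia_i^2>h$. Thus Markov's inequality and Lemma 8 bound the total variation distance between these two transcript laws by
$$h^{-1}\sum_{i\le k}\mathbb E[\chi_ia_i^2]\le\frac{Ck}{nh^2}. \tag{10}$$

We next compare $\widetilde{\mathbb Q}$ with $\mathbb Q_0$. Suppose $\xi$ is centered Gaussian on a subspace, with covariance $D\succeq I/n$ there, and $Z$ is a bounded independent vector in that subspace. The logarithm of the density of $Z+\xi$ with respect to the law of $\xi$ has gradient $D^{-1}\mathbb E[Z\mid Z+\xi]$. The Gaussian logarithmic Sobolev inequality [16] therefore gives
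$$\mathrm{KL}(Z+\xi\,\|\,\xi)\le\tfrac12\mathbb E\big\|D^{-1/2}\mathbb E[Z\mid Z+\xi]\big\|^2\le\tfrac n2\,\mathbb E\big\|\mathbb E[Z\mid Z+\xi]\big\|^2 .$$
Apply this conditionally on $\mathcal F_{i-1}$. By the chain rule, the transcript laws satisfy
$$\mathrm{KL}(\widetilde{\mathbb Q}\,\|\,\mathbb Q_0)\le\frac n2\sum_{i\le k}\widetilde{\mathbb E}\big\|\widetilde{\mathbb E}[Z_i\mid\mathcal F_i]\big\|^2 .$$
Choose an $\mathcal F_i$-measurable unit vector $y_i$, orthogonal to $v_1,\dots,v_i$, such that $\widetilde{\mathbb E}[Z_i\mid\mathcal F_i]$ lies in the span of $v_i$ and $y_i$. By Jensen's inequality, the $i$-th summand is at most
$$\widetilde{\mathbb E}\big[\chi_i\,a_i^2\big(a_i^2+\langle u,y_i\rangle^2\big)\big].$$
Because of the factor $\chi_i$, this expectation has the same value under $\mathbb Q_r$.

Now apply Lemma 8 to $v_i$, and also to $y_i$, which is an admissible choice for query $i+1$. By Cauchy–Schwarz each summand is at most $C(nh)^{-2}$. Hence $\mathrm{KL}(\widetilde{\mathbb Q}\|\mathbb Q_0)\le Ck/(nh^2)$.

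Combining Pinsker's inequality, (10) and Section 5.1, we obtain
$$\limsup_nd_n(r)\le\tfrac12\sqrt{\gamma/h}+C\beta/h^2+C\sqrt\beta/h .$$
Since $d_n\le1$, the middle term can be absorbed into the last. ∎

Theorem 1(ii) is proved in Appendix B.

## 6 Solution of the minimax problem

*Proof of Theorem 2.* Give the method $D=\lfloor\sqrt n\rfloor$ extra products, up to a total of $n$, to compute $e_0,\dots,e_D$. This does not change $\epsilon$. The quantity
$$\sqrt{1-r^2}\sum_{j\le D}\langle\hat x,e_j\rangle r^j$$
is a function of the enlarged transcript and is bounded by $1$. By (6), its expectation under $\mathbb P_r$ is $\mathbb E_r\eta_r+o(1)$. By Theorem 1(i), replacing $\mathbb P_r$ by $\mathbb P_0$ changes the expectation by at most $C\sqrt{\epsilon/h}+o(1)$.

The numbers $c_j^{(n)}=\mathbb E_0\langle\hat x,e_j\rangle$ do not depend on $r$ and satisfy $\sum_j(c_j^{(n)})^2\le1$. From any subsequence we can extract a further one along which each of them converges. The limits define $g\in\mathcal B$, and (2) follows.

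Conversely, let $g(r)=\sum c_jr^j$ belong to $\mathcal B$. By (6), the output $\sum_{j<k}c_je_j$ has limiting curve $g$. ∎

*Proof of Theorem 3.* Put $L=\log(1/\epsilon)$. In parts A and B, $o(1)$ refers to $\epsilon\to0$, after the limit in $n$. The upper bounds on efficiency use only Theorem 1(i), so they remain valid when $\epsilon$ is replaced by any larger number. This covers the case $\epsilon=0$.

*A) Impossibility in (i).* Fix a method, let $e=\inf_r\liminf_n\mathbb E_r\eta_r$, and put $h_1=\epsilon L^3$. By (2),
$$e-CL^{-3/2}\le\sqrt{1-r^2}\,g(r)\qquad\text{for }0\le r\le1-h_1 .$$
Hilbert's inequality [17] states that
$$\int_0^1g(r)^2dr=\sum_{i,j\ge0}\frac{c_ic_j}{i+j+1}\le\pi\sum_jc_j^2\le\pi .$$
Since $\int_0^{1-h_1}dr/(1-r^2)=(1+o(1))L/2$, we conclude that $e\le(1+o(1))\sqrt{2\pi/L}$.

For a stopping rule, (7) and Theorem 1(i) give instead
$$e-CL^{-3/2}\le\liminf_n\mathbb E_0\rho_{\hat t}(r)\qquad\text{for }0\le r\le1-h_1.$$
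Integrate against $dr/(1-r^2)$ over $[1-1/L,\,1-h_1]$, which has mass $(1+o(1))L/2$. By Fatou's lemma, Fubini's theorem and Lemma 10(b), the right side integrates to at most $K/2+o(1)$. Thus $e\le(1+o(1))K/L$.

*B) Attainment in (i).* Compute $\hat h$ as in Theorem 1(ii), and set
$$A=L^{1/3},\qquad t_0=e^{-3A}\epsilon^2/\hat h^2,\qquad t_1=e^{3A}/\hat h^2 .$$
Then $t_0\ge e^{-3A}$ and $\log(t_1/t_0)=2L+6A$. With probability $1-o(1)$, uniformly in $r$, the estimate $\hat h$ is within a factor $e^A$ of $\min(h,\epsilon)$. On that event $[t_0,t_1]$ contains $[e^{-A}h^{-2},e^Ah^{-2}]$, so Lemma 10(c) gives
$$\int_{t_0}^{t_1}\rho_t(r)\,\frac{dt}t\ge2K-o(1). \tag{11}$$
On the complementary event the integral is nonnegative.

Draw $\hat t$ from $[t_0,t_1]$ with density proportional to $1/t$. By (7) and (11), this stopping rule has expected efficiency at least $(1-o(1))K/L$.

For averaging, put $F=\int_{t_0}^{t_1}\varphi_t\,dt/t$ and expand $F/\|F\|=\sum c_jU_j$ in $L^2(\mu_{\rm sc})$. Output $\sum_{j\le k/4}c_je_j$. For fixed $r$ the variable $\log\hat h$ is tight. Convergence of the spectral measure therefore shows that this output differs by $o_{\mathbb P}(1)$ from the normalization of $\int_{t_0}^{t_1}x_t\,dt/t$.

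By (6), the efficiency of the output is asymptotically $\|F\|^{-1}\int_{t_0}^{t_1}\rho_t(r)\,dt/t$. Lemma 10(d), applied with $3A$ in place of $A$, gives $\|F\|\le(1+o(1))K\sqrt{2L/\pi}$. By (11), the expected efficiency is at least $(1-o(1))\sqrt{2\pi/L}$.

*C) Proof of (ii).* Put $h_1=C_1\epsilon$ with $C_1$ a large absolute constant. If $h_1>1/2$, the upper bound follows from $\rho_t\le1$. Otherwise, by Theorem 1(i), the transcript laws at $r=1/2$ and $r=1-h_1$ are eventually within distance $1/4$.

Suppose a stopping rule guarantees efficiency $e>0$ with probability $2/3$ at both values. By (7), some time $t$ must then satisfy both $\rho_t(1/2)\ge e/2$ and $\rho_t(1-h_1)\ge e/2$. Lemma 10(a) gives
$$e\le C\min\big\{(1+t)^{-3/4},\,(1+t)^{1/4}h_1^{1/2}\big\}\le Ch_1^{3/8}.$$

For the converse, let $\bar\epsilon=\min(\epsilon,1)>0$. Fix $A$ so that the probability in Theorem 1(ii) is at most $1/4$. Stop at $\hat t=\bar\epsilon^{-1/2}$ if $\hat h\ge e^{-A}\bar\epsilon$, and at $\hat t=\hat h^{-2}$ otherwise.

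Suppose $\hat h$ is within a factor $e^A$ of $\min(h,\epsilon)$, and put $s=(1+\hat t)h^2$. In the first case $c\bar\epsilon^{3/2}\le s\le2\bar\epsilon^{-1/2}$. In the second case $h<\bar\epsilon$, so $c\le s\le C$. In both cases Lemma 10(a) gives $\rho_{\hat t}(r)\ge c\bar\epsilon^{3/8}$, and (7) concludes.

*D) Proof of (iii).* The statistic $\langle x_0,Xx_0\rangle/\alpha^2$ has law $\mathcal N(r,2/(n\alpha^4))$. If $\gamma=\infty$, its projection $\hat r$ onto $[0,1]$ converges to $r$. By (6), the normalization of $\sum_{j<k}\hat r^je_j$ then has limiting efficiency $1$.

Now let $\gamma<\infty$. For the laws of $(X,x_0)$, the relative entropy $\mathrm{KL}(\mathbb P_{1/2}\|\mathbb P_0)$ is the sum of $I(X;x_0)$ and the relative entropy of the laws of $X$. It is bounded, by Proposition 7 and Lemma 9(a). The inequality $\mathbb P(E)\log(1/\mathbb Q(E))\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2$ then shows that any event of $\mathbb P_{1/2}$-probability at least $1/2$ has $\mathbb P_0$-probability at least some $\delta(\gamma)>0$.

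Suppose $\liminf\mathbb E_{1/2}\eta_{1/2}\ge0.996$. By (6) and Markov's inequality, the event $\frac{\sqrt3}2\langle\hat x,\kappa_{1/2}\rangle\ge0.99$ eventually has $\mathbb P_{1/2}$-probability at least $1/2$. The angle between $\kappa_{1/2}$ and $x_0$ tends to $\pi/6$, so on this event $\langle\hat x,x_0\rangle\le0.95$. By (6), $\limsup\mathbb E_0\eta_0\le1-\delta(\gamma)/20$. Hence $\mathcal E<1$. ∎

## 7 Conclusion and future work

For $n^{-1/2}\ll\alpha\ll n^{-1/4}$, gradient descent follows the learning curve of [1], yet no rule using $o(n)$ products can locate its maximum. The optimal response is to average the trajectory over logarithmic time, and the remaining loss is fixed by the constant in Hilbert's inequality.

These results concern the relative size of a vanishing overlap, for Gaussian noise, with $n\to\infty$ before $\lambda\to1$. We have not treated values of $1-\lambda$ that decay polynomially in $n$. We expect the same scale $n\alpha^4+\sqrt{k/n}$ to govern that case down to the critical window $1-\lambda\asymp n^{-1/3}$. It would also be interesting to identify what replaces the Hardy space for other noise spectra.

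## Appendix A. Random matrix estimates

Let $T_j(2\cos\theta)=2\cos j\theta$, so that $T_j=U_j-U_{j-2}$ for $j\ge2$. Besides the semicircle law, we use three known facts.

* $\mathbb P(\|W\|>2+\delta)\le2e^{-n\delta^2/4}$ for all $\delta>0$ [18].
* The variables $\operatorname{Tr}T_j(W)-\mathbb E\operatorname{Tr}T_j(W)$, $j\ge1$, converge in finite-dimensional distributions to independent $\mathcal N(0,2j)$ variables [19].
* For a deterministic unit vector $v$, the variables $\sqrt n\langle v,U_j(W)v\rangle$, $j\ge1$, converge in the same sense to independent $\mathcal N(0,2)$ variables [20]. No centering is needed because $\mathbb E\operatorname{Tr}U_j(W)=O(1)$.

**Lemma 9.**

(a) For fixed $r<1$, the likelihood ratio $\ell$ of the law of $X$ with respect to that of $W$ satisfies $\mathbb E_0\ell^2\le(1-r^2)^{-1/2}$. Consequently the relative entropy of these laws is bounded, and $\mathbb P_r(\mathcal G^c)$ is exponentially small.

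(b) For each $j\ge1$, uniformly in $r\in[0,1]$,
$$\langle x_0,U_j(X)x_0\rangle=\langle x_0,U_j(W)x_0\rangle+\alpha^2r^j+o_{\mathbb P}(n^{-1/2}),$$
$$\operatorname{Tr}T_j(X)=\operatorname{Tr}T_j(W)+r^j+o_{\mathbb P}(1).$$

*Proof.* (a) This is the second moment argument of [21]. For independent uniform unit vectors $u,u'$, we have $\mathbb E_0\ell^2=\mathbb E\exp(nr^2\langle u,u'\rangle^2/2)$. Write $u'=\xi/\|\xi\|$ with $\xi$ standard Gaussian. Then $n\langle u,u'\rangle^2=\mathbb E[\langle u,\xi\rangle^2\mid u,u']$, and Jensen's inequality gives the bound. The consequences follow from $\mathrm{KL}\le\log\mathbb E_0\ell^2$ and $\mathbb P_r(\mathcal G^c)^2\le\mathbb E_0\ell^2\cdot\mathbb P_0(\mathcal G^c)$.

(b) Work with formal power series in $z$. The Sherman–Morrison formula and the determinant lemma give
$$\langle x_0,f_z(X)x_0\rangle=\langle x_0,f_z(W)x_0\rangle+\frac{rz\langle x_0,f_z(W)u\rangle^2}{1-rz\langle u,f_z(W)u\rangle},$$
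$$\sum_{j\ge1}\frac{z^j}j\operatorname{Tr}\big(T_j(X)-T_j(W)\big)=-\log\big(1-rz\langle u,f_z(W)u\rangle\big).$$
The series $\langle x_0,f_z(W)u\rangle$ and $\langle u,f_z(W)u\rangle$ have constant terms $\alpha$ and $1$. Their other coefficients are $O_{\mathbb P}(n^{-1/2})$, by the third fact and polarization. Comparing coefficients of $z^j$ proves both claims. ∎

## Appendix B. Proof of Theorem 1(ii)

Let $\bar\epsilon=\min(\epsilon,1)$ and $i_0=\lceil\log_2(4/\bar\epsilon)\rceil$, and fix an integer $i_1>i_0$. For $i_0\le i<i_1$, choose weights $w_{ij}$ summing to one over $j$, supported on $2^i\le j<2^{i+1}$, and proportional there to $\min(j-2^i+1,\,2^{i+1}-j)$. Then
$$w_{ij}\le C2^{-i},\qquad |w_{ij}-w_{i,j+2}|\le C4^{-i}.$$
Put $m_i=\sum_jw_{ij}r^j$. We construct statistics $S_i$ whose errors $S_i-m_i$ converge jointly to independent centered Gaussians of variance at most $C$, along every sequence $r_n\in[0,1)$. At least one of the following two cases applies.

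*A) The case $\gamma\ge\bar\epsilon/2$.* Set
$$S_i=\alpha^{-2}\sum_jw_{ij}\langle x_0,U_j(X)x_0\rangle .$$
This takes at most $2^{i_1}$ products in total. By Lemma 9(b), the errors are asymptotically independent Gaussians with variances $2\gamma^{-1}\sum_jw_{ij}^2\le C2^{-i}/\gamma\le C$.

*B) The case $\sqrt\beta\ge\bar\epsilon/2$.* We use stochastic trace estimation with fewer probes at higher degrees, an idea that also appears in [22]. Let $\phi_i=\sum_jw_{ij}T_j$ and $N_i=\lceil n8^{-i}\rceil$. With independent standard Gaussian vectors $\xi_{il}$, set
$$S_i=\frac1{N_i}\sum_{l\le N_i}\langle\xi_{il},\phi_i(X)\xi_{il}\rangle-\mathbb E\operatorname{Tr}\phi_i(W).$$
The number of products is at most
$$\sum_iN_i2^{i+1}\le\tfrac83n4^{-i_0}+2^{i_1+1}\le\tfrac23\beta n+2^{i_1+1}.$$
By Lemma 9(b), the fluctuations of the traces are asymptotically independent Gaussians with variances $\sum_j2jw_{ij}^2\le C$.

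Given $X$, the sampling errors are independent. Each is a weighted sum of independent centered chi-squared variables with weights of order $1/n$, so it is asymptotically Gaussian. Its conditional variance has the deterministic limit
$$\lim\frac{2\operatorname{Tr}\phi_i(X)^2}{N_i}=2\cdot8^i\int\phi_i^2\,d\mu_{\rm sc}=2\cdot8^i\sum_j(w_{ij}-w_{i,j+2})^2\le C.$$
Hence the sampling errors are also asymptotically independent of the traces.

*C) The estimator.* Let $\hat\imath$ be a value of $j\in\{i_0,\dots,i_1\}$ that maximizes $\sum_{i_0\le i<j}(S_i-1/2)$, and put $\hat h=2^{-\hat\imath}$. Define $i_*=\max(i_0,\lfloor\log_2(1/h)\rfloor)$. Then $2^{-i_*}$ is within a factor $8$ of $\min(h,\epsilon)$.

The bounds $1-m_i\le2^{i+1}h$ and $m_i\le e^{-2^ih}$ imply
$$\sum_{i_0\le i<i_*}(1-m_i)\le2,\qquad\sum_{i\ge i_*}m_i\le2 .$$
Suppose $i_*\le i_1$. If $\hat\imath=j$, then the $|j-i_*|$ errors with indices between $j$ and $i_*$ have a sum of absolute value at least $|j-i_*|/2-2$. Gaussian tail bounds and a union bound give
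$$\mathbb P_r(|\hat\imath-i_*|>A)\le Ce^{-cA}+1/i_1 .$$
This holds for all $A$ and all $r$ with $i_*\le i_1$, once $n$ is large enough in terms of $i_1$. Finally, let $i_1$ tend to infinity with $n$ slowly enough that this bound holds and at most $3k/4$ products are used. ∎

## Appendix C. Asymptotic analysis of $\rho_t$

**Lemma 10.**

(a) With $s=(1+t)h^2$, we have $c\,s^{1/4}/(1+s)\le\rho_t(r)\le C\,s^{1/4}/(1+s)$.

(b) $\displaystyle\limsup_{r_1\to1}\ \sup_{t\ge0}\int_{r_1}^1\rho_t(r)\frac{dr}{1-r^2}\le\frac K2$.

(c) $\displaystyle\liminf_{A\to\infty}\ \inf_{0\le r<1}\int_{e^{-A}/h^2}^{e^A/h^2}\rho_t(r)\frac{dt}t\ge2K$.

(d) As $A\to\infty$, uniformly in $e^{-A}\le t_0<t_1$,
$$\Big\|\int_{t_0}^{t_1}\varphi_t\frac{dt}t\Big\|_{L^2(\mu_{\rm sc})}\le2A+(1+o(1))K\sqrt{\frac{\log(t_1/t_0)}\pi}.$$

*Proof.* In the variable $y=2-x$, the semicircle density is $\pi^{-1}\sqrt{y(1-y/4)}$ on $[0,4]$, and $f_r=1/(h^2+ry)$. Put
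$$M(t)=\int e^{-ty}d\mu_{\rm sc},\qquad M_0(t)=\frac1{2\sqrt\pi\,t^{3/2}},\qquad\vartheta(t)=\sqrt{\frac{M_0(2t)}{M(2t)}} .$$
Then $M\le M_0$ and $M(t)\asymp(1+t)^{-3/2}$, and $\vartheta(t)\to1$ as $t\to\infty$. Definition (4) becomes
$$\rho_t(r)=\sqrt{\frac{h(1+r)}{M(2t)}}\int\frac{e^{-ty}}{h^2+ry}\,d\mu_{\rm sc}. \tag{12}$$

(a) On $[0,4]$ we have $h^2+ry\asymp h^2+y$. Keeping either term of this denominator bounds the integral in (12) by $C\min\{h^{-2}(1+t)^{-3/2},(1+t)^{-1/2}\}$. Restricting the integral to $y\le1/(1+t)$ gives a matching lower bound. Substitution in (12) proves (a).

For the remaining parts, define
$$\psi(s)=2^{7/4}\pi^{-3/4}s^{3/4}\int_0^\infty\frac{e^{-sz}\sqrt z}{1+z}\,dz .$$
The substitution $y=h^2z$ in (12) shows that
$$\rho_t(r)\le\frac{\vartheta(t)}r\,\psi(th^2),\qquad\lim_{r\to1}\rho_{s/h^2}(r)=\psi(s)\quad\text{for }s>0. \tag{13}$$
By Fubini's theorem,
$$\int_0^\infty\psi(s)\frac{ds}s=2^{7/4}\pi^{-3/4}\Gamma(\tfrac34)\int_0^\infty\frac{z^{-1/4}}{1+z}dz=2^{9/4}\pi^{1/4}\Gamma(\tfrac34)=2K. \tag{14}$$

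(b) For $t\le t_*$, part (a) shows that the integral tends to zero uniformly as $r_1\to1$. For $t>t_*$, equations (13) and (14) bound it by $\vartheta(t)K/(r_1(1+r_1))$. Let $r_1\to1$ and then $t_*\to\infty$.

(c) Consider any sequence of pairs $(A,r)$ with $A\to\infty$, and pass to a subsequence along which $h$ converges. If $h\to0$, the claim follows from (13), (14) and Fatou's lemma. Otherwise, by (a), $\rho_t(r)$ is bounded below for $t\le1$, and the integral tends to infinity.

(d) The part of the integral with $t\le e^A$ has norm at most $2A$. For the rest we use
$$\langle\varphi_t,\varphi_{t'}\rangle=\frac{M(t+t')}{\sqrt{M(2t)M(2t')}}\le\vartheta(t)\vartheta(t')\cosh\Big(\frac12\log\frac t{t'}\Big)^{-3/2}.$$
The last factor is the zero-temperature aging correlation of [15]. Its integral over logarithmic time is
$$\int_{\mathbb R}\cosh(v/2)^{-3/2}dv=\frac{2\sqrt\pi\,\Gamma(3/4)}{\Gamma(5/4)}=\frac{K^2}\pi,$$
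where we used $\Gamma(1/4)\Gamma(3/4)=\pi\sqrt2$. Thus the part with $t>e^A$ has squared norm at most $(1+o(1))K^2\log(t_1/t_0)/\pi$. The triangle inequality proves (d). ∎
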